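# The optimal accuracy of ReLU generative models for fBm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately a ReLU neural network fed with the time and $N$ independent Gaussian variables can generate fractional Brownian motion in the uniform norm. With $L$ hidden layers and $W$ parameters, where $N,L\le W$ and $L$ exceeds an absolute constant, the optimal error is of order $(NL\log(2W/L))^{-H}$ for every Hurst parameter $H\in(0,1)$. In particular, $N$ parameters give the almost sure rate $(N\log N)^{-H}$ at constant depth, and they give the rate $N^{-2H}$ when the depth is free. The upper bound samples the wavelet coefficients from the digits of the latent variables. The lower bound counts sign patterns and holds for every latent distribution.

**Keywords:** fractional Brownian motion, generative models, neural networks, Wasserstein distance, lower bounds

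**MSC:** 62M45, 60G15, 60G22, 41A25

## 1 Introduction

A generative model represents a complicated distribution as the image of a simple one. When the target is a stochastic process on $[0,1]$, the model is a neural network (NN) $F(t,z)$. One draws a standard Gaussian vector $G_{1:N}$ and returns the path $t\mapsto F(t,G_{1:N})$. Three quantities must be chosen before any training: the latent dimension $N$, the depth $L$ and the complexity $W$, that is, the number of neurons and parameters. We ask what accuracy a given choice permits when the target is the fractional Brownian motion (fBm) $B^H$.

This question was raised by Allouche, Girard and Gobet [1]. For fixed $p,\zeta>0$, their Theorem 3 provides a ReLU NN of depth $\mathcal O(\log N)$ and complexity $\mathcal O(N^{1+\zeta}\log N)$. With probability at least $1-p$, its uniform error is at most a finite random multiple of $N^{-H}(\log N)^{1/2}$. Their network imitates a truncated series, and no series with $N$ terms has a better rate [11]. In their Remark 2 they ask whether a nonlinear use of the latent variables can be more accurate, whether the depth can be reduced, and whether one can take $p=0$. We know of no later improvement of their theorem.

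We answer all three questions positively and find the optimal error. It is of order
$$\Big(NL\log\frac{2W}{L}\Big)^{-H}.\tag{1}$$
Thus constant depth and complexity $N$ already give the error $(N\log N)^{-H}$. The same complexity, arranged in a deep network, gives
$$N^{-2H},$$
which doubles the exponent of [1].

The closest results concern deterministic functions. Bit extraction [5, 4] lets deep networks approximate smooth functions at twice the classical exponent [23], and sharp forms of this fact are given in [17, 18, 15]. Zhang [24] considers networks whose $W$ parameters are affine functions of a code in $\mathbb R^N$. For $4\le N\le W$, he proves the sharp rate $(NW)^{-\alpha}$ on the $\alpha$-Hölder ball of $[0,1]$. This is a deterministic counterpart of (1) at $L=W$. In that work the depth is unrestricted and the code is chosen for each target function, whereas our code has a prescribed Gaussian law. Moreover, fBm paths are not $H$-Hölder, so bounds on Hölder balls do not reach the exponent $H$.

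Generation of finite-dimensional laws from few latent variables is studied in [3, 16, 21, 10]. We take from Bailey and Telgarsky [3] the idea of extracting several almost independent uniform variables from a single one with the tent map. Outside neural networks, nonlinear methods are known to remove the factor $(\log N)^{1/2}$: see [6] for free-knot approximation of Brownian motion, and [7] for the rate $n^{-H}$ of the best codebook of $2^n$ fBm paths. Product quantizers and random bit approximations are studied in [13, 9]. These works do not bound the size of a network that samples and evaluates the path. In the deepest regime, ours does both for a codebook of $2^{\mathcal O(n)}$ paths with only $\mathcal O(\sqrt n)$ parameters.

Section 2 contains the definitions and the results. The upper bound is proved in Subsection 3.1 and the lower bound in Subsection 3.2. Three routine lemmas are proved in the Appendix.

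**Notations.** We write $\sigma(x)=\max(x,0)$ and $\Lambda(x)=\operatorname{dist}(x,\mathbb Z)$. The tent map on $[0,1]$ is $T=2\Lambda$. Its $r$-th iterate is $T^r(u)=2\Lambda(2^{r-1}u)$. The standard Gaussian distribution function is $\Phi$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants.

## 2 Preliminaries and main results

### 2.1 About fBm and its wavelet representation

Fix $H\in(0,1)$. The process $B^H$ is the continuous centered Gaussian process with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. We use the following result of Meyer, Sellan and Taqqu [14]; see also [2] and [1, Section 2.3 and Appendix B]. There is a real Schwartz function $\Psi$, depending on $H$, such that for i.i.d. standard Gaussian variables $\xi_{j,k}$ the series
$$B^H(t)=\sum_{j,k\in\mathbb Z}e_{j,k}(t)\,\xi_{j,k},\qquad e_{j,k}(t):=2^{-jH}\big(\Psi(2^jt-k)-\Psi(-k)\big),\tag{2}$$
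converges almost surely, uniformly on $[0,1]$, and defines an fBm.

### 2.2 The class of generators

We use the network model of [22], on which the construction of [1] is built. The neurons are arranged in hidden layers. Each neuron applies $\sigma$ to an affine function of the inputs and of neurons in earlier layers. Each output is an affine function of the inputs and the neurons.

The *depth* is the number of hidden layers. The *complexity* is the total number of neurons, nonzero weights and nonzero biases. Let $\mathcal G(N,L,W)$ be the set of networks $F:\mathbb R\times\mathbb R^N\to\mathbb R$ of depth at most $L$ and complexity at most $W$. Such a network reads at most $W$ inputs and has at most $W$ nonempty layers, so nothing is lost by assuming $N,L\le W$. Throughout,
$$M:=NL\log_2(2W/L).$$

### 2.3 Main results for the NN generative model

**Theorem 1.** *There is an absolute constant $L_0$ with the following property. Let $H\in(0,1)$ and $q\in[1,\infty)$. For all integers $1\le N\le W$ and $L_0\le L\le W$, there exist $F\in\mathcal G(N,L,W)$ and a coupling of $B^H$ with a standard Gaussian vector $G_{1:N}$ such that $\Delta:=\|B^H-F(\cdot,G_{1:N})\|_\infty$ satisfies*
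$$\mathbb P\big(\Delta>CM^{-H}\big)\le M^{-q}\qquad\text{and}\qquad\big(\mathbb E\,\Delta^q\big)^{1/q}\le CM^{-H}.$$
*The constant $C$ is deterministic and depends only on $H$ and $q$.*

The converse holds even if the latent vector is chosen after seeing the path.

**Theorem 2.** *For every $H\in(0,1)$ there is $c>0$ such that, for all $N\ge1$, $1\le L\le W$ and $F\in\mathcal G(N,L,W)$,*
$$\mathbb P\Big(\inf_{z\in\mathbb R^N}\|B^H-F(\cdot,z)\|_\infty\le cM^{-H}\Big)\le e^{-M}.$$

Let $\mathcal W_q$ denote the $q$-Wasserstein distance between laws on $(\mathscr C^0([0,1]),\|\cdot\|_\infty)$.

**Corollary 3.**

1. *For $1\le N\le W$ and $L_0\le L\le W$, with constants depending only on $H$ and $q$,*
$$\inf_{F\in\mathcal G(N,L,W)}\mathcal W_q\big(B^H,F(\cdot,G_{1:N})\big)\asymp\big(NL\log(2W/L)\big)^{-H}.$$
2. *There are networks $F_N\in\mathcal G(N,L_0,N)$ and a probability space carrying $B^H$, standard Gaussian vectors $G^{(N)}\in\mathbb R^N$ and a finite random variable $C$ such that, almost surely,*
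$$\|B^H-F_N(\cdot,G^{(N)})\|_\infty\le C\,(N\log N)^{-H}\qquad\text{for all }N\ge L_0.$$

*Proof.* The first statement follows from the two theorems, since $M\ge1$. For the second, apply Theorem 1 with $q=2$, $L=L_0$ and $W=N$. Take the vectors $G^{(N)}$ conditionally independent given $B^H$, and use the Borel–Cantelli lemma. □

### 2.4 Discussion

The second part of Corollary 3 improves the error, the depth, the complexity and the confidence level of [1, Theorem 3] simultaneously. Table 1 expresses the first part in terms of a tolerance $\varepsilon$.

| | latent dimension | depth | complexity |
|---|---|---|---|
| [1], up to logarithms | $\varepsilon^{-1/H}$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1/H-\zeta}$ |
| constant depth | free | $L_0$ | $\varepsilon^{-1/H}/\log(1/\varepsilon)$ |
| logarithmic depth | free | $\log(1/\varepsilon)$ | $\varepsilon^{-1/H}/\log^2(1/\varepsilon)$ |
| no constraint | free | free | $\varepsilon^{-1/(2H)}$ |
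| one Gaussian input | $1$ | free | $\varepsilon^{-1/H}$ |

*Table 1: Complexity for uniform error $\varepsilon$. The last four rows give the exact order of the least possible complexity.*

The quantity $M$ counts usable random bits: a network can read about $L\log_2(2W/L)$ digits of each latent variable. Our results concern expressive power in exact arithmetic and say nothing about training. The need for precise inputs cannot be avoided. If each latent coordinate takes only $2^\beta$ values, then every generator has error at least of order $(N\beta)^{-H}$, by [7].

We have not optimized $L_0$. Some restriction on the depth is necessary, because (1) fails for $L=1$ (Remark 1 below).

## 3 Proofs

### 3.1 NN representation of fBm

Theorem 1 will follow from the next statement.

**Proposition 4.** *Let $\kappa,\lambda,b\ge1$ be integers and let $N$ be a power of two. Put*
$$M_*=N\lambda b,\qquad w=\max(N,\lambda4^b).$$
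*Suppose that $M_*$ is large enough in terms of $H$ and $\kappa$. Then there is a network $F$ with $|F|\le M_*$, depth at most $4\lambda+L_1$ and complexity at most $C_1w$, together with a coupling for which*
$$\mathbb P\big(\|B^H-F(\cdot,G_{1:N})\|_\infty>CM_*^{-H}\big)\le CM_*^{-\kappa-1}.$$
*Here $L_1$ is an absolute integer, and $C,C_1\ge1$ depend only on $H$ and $\kappa$.*

We work at a resolution $n=2^J$, which will be chosen of order $M_*$. The proof has three steps.

1. We cut the series (2) into patches. Each patch contains a small power of $n$ coefficients, and a bounded number of patches matter at any given time.
2. We sample all the coefficients from $\mathcal O(n/J)$ uniform variables, each needed to $\mathcal O(J)$ digits.
3. We store these $\mathcal O(n)$ digits in the latent vector. At time $t$, the network retrieves and decodes only the digits of the relevant patches.

In this subsection and in the Appendix, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $H$ and $\kappa$, and $n$ is large in terms of $H$ and $\kappa$. *Bounded depth* means depth at most an absolute constant. We set
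$$R=8\kappa+24,\qquad\epsilon=\min\Big\{\frac{1-H}{42},\frac1{12R+36}\Big\},\qquad h=\lceil\epsilon J\rceil,\qquad K=2^h,$$
$$\ell=(3\kappa+12)J,\qquad\rho=\sqrt{6(\kappa+3)\log n}.$$
Since $n^\epsilon\le K\le2n^\epsilon$, we have
$$K^{21}n^{H/2}+K^{3R+9}n^{1/4}=\mathcal O(\sqrt n),\qquad K^5\le n^{1/7}.\tag{3}$$

#### 3.1.1 Elementary networks

Complexities add when networks are placed in parallel. To compose two networks, we pass each intermediate value through $x=\sigma(x)-\sigma(-x)$. This costs one layer and multiplies the sum of the complexities by at most an absolute constant.

A continuous piecewise affine function of one variable with $m$ pieces needs one layer and complexity $\mathcal O(m)$. For $\theta\ge0$, the projection of $x$ onto $[-\theta,\theta]$ is
$$\operatorname{clip}(x,\theta)=\sigma(x+\theta)-\sigma(x-\theta)-\theta.$$
For $x_0,\dots,x_{m-1}\in[-S,S]$ and $\alpha\in\{0,\dots,m-1\}$, we have
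$$x_\alpha=-S+\sum_{i=0}^{m-1}\sigma\big(x_i+S-2S|\alpha-i|\big).\tag{4}$$
Hence selecting one of $m$ bounded numbers needs bounded depth and complexity $\mathcal O(m)$. The next lemma collects variants of constructions from [19, 22]. It is proved in Section A.1.

**Lemma 5.**

1. *The map $u\in[0,1]\mapsto(T^iu)_{0\le i\le\lambda b}$ is computed with depth $2\lambda$ and complexity $\mathcal O(\lambda2^b)$.*
2. *The function $\Lambda$ is computed on $[-n,n]$ with bounded depth and complexity $\mathcal O(\sqrt n)$.*
3. *Let $d\le K^7$. Let $g_1,\dots,g_d$ be $\mathscr C^2$ functions on an interval of length at most $4$, with $|g_i|,|g_i''|\le K^7$. Some network of bounded depth and complexity $\mathcal O(\sqrt n)$ approximates $\sum_ig_i(x)y_i$ within $n^{-H}$, for all $x$ in that interval and all $y\in[-K^7,K^7]^d$.*

#### 3.1.2 Localization of the wavelet series

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\Psi_K(x)=\Psi(x)\chi(x/K)$. Put
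$$A=\lfloor J/(2h)\rfloor\le1/(2\epsilon),\qquad J_a=J-2(a+1)h\quad(0\le a<A).$$
*Band* $a$ consists of the levels $J_a+h\le j<J_a+3h$. The bands partition the levels $j_*\le j<J+h$, where $j_*=J_{A-1}+h\in[h,3h)$. For $p\in\mathbb Z$, *patch* $(a,p)$ is the random function
$$X_{a,p}(x)=\sum_{i=h}^{3h-1}\sum_{k=0}^{2^i-1}2^{-(J_a+i)H}\,\Psi_K(2^ix-k)\,\xi_{J_a+i,\;p2^i+k}.\tag{5}$$
It has fewer than $K^3$ terms and vanishes outside $(-1,2)$. Its deterministic factors do not depend on $p$. We set
$$X_a(t):=\sum_{p\in\mathbb Z}X_{a,p}(2^{J_a}t-p)=\sum_{j\text{ in band }a}\ \sum_{k\in\mathbb Z}2^{-jH}\Psi_K(2^jt-k)\,\xi_{j,k}.$$
The low frequencies form one more patch, with at most $K^5$ terms:
$$X_{\rm low}(t)=\sum_{-K\le j<j_*}\ \sum_{|k|\le2K^3}e_{j,k}(t)\,\xi_{j,k}.$$
Distinct patches involve disjoint sets of coefficients. We *retain* $X_{\rm low}$ and the patches $(a,p)$ with $-2\le p\le2^{J_a}+1$. Band $a$ has at most $5nK^{-2a-2}$ retained patches.

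Consider the event
$$\Omega_1=\big\{\xi_{j,k}^2\le2(\kappa+3)\log(n+|j|+|k|)\ \text{ for all }j,k\in\mathbb Z\big\}.$$

**Lemma 6.** *We have $\mathbb P(\Omega_1^c)\le Cn^{-\kappa-1}$. On $\Omega_1$, all coefficients $\xi_{j,k}$ of retained patches lie in $[-\rho,\rho]$, and*
$$\Big\|B^H-X_{\rm low}-\sum_{a<A}\big(X_a-X_a(0)\big)\Big\|_\infty\le Cn^{-H}.$$

The proof is in Section A.2.

#### 3.1.3 Sampling the coefficients from few uniform variables

Outside band $0$ there are only $\mathcal O(n/K)$ retained coefficients. We can therefore spend one uniform variable $\Phi(\xi_{j,k})$ on each, and decode it by the following lemma, proved in Section A.3.

**Lemma 7.** *There is a network $\Gamma_1:\mathbb R\to[-\rho,\rho]$ with one hidden layer and complexity $\mathcal O(K^8n^{H/2})$ such that $|\Gamma_1(v)-x|\le2K^{-14}n^{-H}$ whenever $|x|\le\rho$ and $|v-\Phi(x)|\le2^{-\ell}$.*

Band $0$ has about $nK$ coefficients, so each uniform variable must serve many of them. We sample them in groups carrying $\mathcal O(J)$ bits of information. A table of all likely outcomes of a group would be too large. We therefore split each outcome into pieces of moderate probability, as in Tunstall's variable-to-fixed length codes [20], and sample the cut points first.

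**Proposition 8.** *Let $Y=(Y_1,\dots,Y_d)$, with $d\le K^3$, have independent real coordinates, each taking at most $K^3$ values. Suppose that their probability mass functions $\mu_i$ satisfy*
$$\sum_{i=1}^d\log_2\sum_x\sqrt{\mu_i(x)}\le J.\tag{6}$$
*Then there is a network $\Gamma:\mathbb R^{R+1}\to\mathbb R^d$ with two hidden layers and complexity $\mathcal O(K^{3R+6}n^{1/4})$, and a coupling of $Y$ with i.i.d. uniform variables $U_0,\dots,U_R$ on $[0,1]$, with the following property. With probability at least $1-Cn^{-\kappa-2}$,*
$$\Gamma(v)=Y\quad\text{for every }v\text{ with }\max_s|v_s-U_s|\le2^{-\ell}.$$

*Proof.* Give the index $i$ the nonnegative cost $-\log_2\mu_i(Y_i)$. Read the indices in increasing order, and close the current interval as soon as its cost exceeds $J/4$ or the index $d$ is reached. This defines a random partition $\tau$ of $\{1,\dots,d\}$ into intervals.

Let $\Sigma$ be the total cost. By independence and (6), $\mathbb E\,2^{\Sigma/2}\le n$. If $\tau$ has more than $R$ parts, then $\Sigma>RJ/4=2(\kappa+3)J$. By Markov's inequality, this has probability at most $n^{-\kappa-2}$.

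There are at most $d^R\le K^{3R}$ partitions $\pi=(I_1,\dots,I_r)$ into $r\le R$ intervals. Fix one with $\mathbb P(\tau=\pi)>0$. The event $\{\tau=\pi\}$ says that, for every $s\le r$:

- the cost of $I_s$ without its last index is at most $J/4$;
- if $s<r$, the cost of $I_s$ exceeds $J/4$.

The conditions for a given $s$ involve only $Y_{I_s}$. Hence the vectors $Y_{I_1},\dots,Y_{I_r}$ are independent given $\tau=\pi$. By the first condition, every possible value of $Y_{I_s}$ without its last coordinate has unconditional probability at least $n^{-1/4}$. So $Y_{I_s}$ takes at most $K^3n^{1/4}$ values $x$ on $\{\tau=\pi\}$. Altogether there are at most $RK^{3R+3}n^{1/4}$ triples $(\pi,s,x)$.

Split $[0,1]$ into intervals $E_\pi$ of lengths $\mathbb P(\tau=\pi)$ and a remaining interval $E_\infty$. For each pair $(\pi,s)$, also split $[0,1]$ into intervals $E_{\pi,s,x}$ of lengths $\mathbb P(Y_{I_s}=x\mid\tau=\pi)$. Given $Y$, draw $U_0,\dots,U_R$ independently as follows.

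- If $\tau=\pi$ has $r\le R$ parts, draw $U_0$ uniformly in $E_\pi$, and draw $U_s$ uniformly in $E_{\pi,s,Y_{I_s}}$ for $1\le s\le r$.
- Otherwise, draw $U_0$ uniformly in $E_\infty$.
- Draw all remaining variables uniformly in $[0,1]$.

Then $U_0$ is uniform. By the conditional independence above, $(U_1,\dots,U_R)$ is uniform on $[0,1]^R$ given $U_0$. When $\tau$ has at most $R$ parts,
$$Y=\sum_{(\pi,s,x)}\bar x\;\sigma\big(\mathbb 1_{E_\pi}(U_0)+\mathbb 1_{E_{\pi,s,x}}(U_s)-1\big),\tag{7}$$
where $\bar x\in\mathbb R^d$ equals $x$ on $I_s$ and zero elsewhere.

Put $\eta=2^{-\ell}$ and $\phi_\alpha(v)=(\sigma(v-\alpha)-\sigma(v-\alpha-\eta))/\eta$. Define $\Gamma$ by replacing, in (7), the indicator of each interval with endpoints $\alpha<\beta$ by $\phi_\alpha-\phi_\beta$. Each triple costs $\mathcal O(d)$ parameters, which gives the stated complexity.

If $|U-\alpha|\ge2\eta$ and $|v-U|\le\eta$, then $\phi_\alpha(v)=\mathbb 1_{U>\alpha}$. By (3) there are $\mathcal O(\sqrt n)$ endpoints. The probability that some $U_s$ lies within $2\eta$ of one of them is thus $\mathcal O(\eta\sqrt n)=\mathcal O(n^{-\kappa-2})$. □

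We apply this to rounded coefficients. Level-dependent tolerances of the following kind are classical in small ball estimates; see for instance [12]. For $-h\le s<h$, let
$$\delta_s=2^{sH-|s|H/2}.$$
Define $\xi^\circ_{J+s,k}$ by rounding $\operatorname{clip}(\xi_{J+s,k},\rho)$ towards zero to a multiple of $\delta_s$. We have $\sup_x\sum_k|\Psi(x-k)|<\infty$. So on $\Omega_1$, replacing $\xi$ by $\xi^\circ$ changes a retained patch $X_{0,p}$ uniformly by at most
$$C\sum_s2^{-(J+s)H}\delta_s=Cn^{-H}\sum_s2^{-|s|H/2}=\mathcal O(n^{-H}).\tag{8}$$

Each rounded coefficient takes at most $1+2\rho K^{3/2}\le K^3$ values. Let $\omega_s\ge0$ be the contribution of $\xi^\circ_{J+s,k}$ to the sum in (6). The Cauchy–Schwarz inequality gives $\omega_s\le3h/2\le J/2$. Since $|\xi^\circ|\le|\xi|$ and $\mathbb P(|\xi|\ge x)\le e^{-x^2/2}$, we also have
$$\omega_s\le\log_2\sum_{m\in\mathbb Z}e^{-m^2\delta_s^2/4}\le\begin{cases}C(1+|s|),&s<0,\\ C\exp(-2^{sH}/4),&s\ge0.\end{cases}$$
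A patch of band $0$ has $K^22^s$ coefficients at level $J+s$. Their contributions therefore add up to $K^2\sum_s2^s\omega_s\le CK^2$.

List the coefficients of the patch in a fixed order, and close a group as soon as its contributions add up to at least $J/2$, or the list ends. This produces $\mathcal O(K^2/J)$ groups, each satisfying (6). Proposition 8 assigns $R+1$ uniform variables to each group. The grouping and the networks $\Gamma$ are the same for all $p$. By (3), the networks needed for one patch have total complexity $\mathcal O(\sqrt n)$.

We perform these couplings for all retained patches, with independent auxiliary randomness. All the resulting uniform variables, including the $\Phi(\xi_{j,k})$ outside band $0$, are then independent. We arrange them in one list $U_0,U_1,\dots$, filling unused places with fresh independent uniform variables. A *page* of length $D$ and address $\alpha$ is the set of positions $\alpha D,\dots,\alpha D+D-1$. The layout is as follows.

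- The patch $X_{\rm low}$ occupies the first page of length $K^5$.
- Each band occupies a run of consecutive pages, one per retained patch, in the order of $p$. The run starts at a multiple of $K^5$.
- For $a\ge1$ the page length is $K^3$. For $a=0$ it is the least sufficient power of two, which is $\mathcal O(K^2/J)$.

All page lengths divide $K^5$, and the address of patch $(a,p)$ is $p$ plus an integer depending on $a$. The length of the list is at most
$$\frac{5n}{K^2}\,\mathcal O\Big(\frac{K^2}J\Big)+\sum_{a\ge1}5nK^{1-2a}+(A+1)K^5\le C_2\,\frac nJ,\tag{9}$$
where $C_2\ge1$ depends only on $H$ and $\kappa$.

#### 3.1.4 Reading the list from the Gaussian variables

We now fix $n$ as the largest power of two with $n\le M_*/(2(3\kappa+12)C_2)$. Then
$$n\asymp M_*,\qquad N\le Cn,\qquad\sqrt n\le\sqrt{N\lambda b}\le w.\tag{10}$$
Let $Q\ge1$ be the largest power of two with $(Q-1)\ell\le\lambda b$. By maximality, $2Q\ell>\lambda b$. Hence $P:=NQ\ge C_2n/J$, and by (9) we may pad the list to length $P$. For $z\in\mathbb R^N$, define
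$$V_{\nu Q+i}(z)=T^{i\ell}\big(2\Lambda(Jz_{\nu+1})\big),\qquad0\le\nu<N,\quad0\le i<Q.$$

**Lemma 9.** *On an extension of the probability space there is a standard Gaussian vector $G_{1:N}$ such that, with probability at least $1-2Ne^{-J^2/2}$,*
$$G_{1:N}\in[-J,J]^N\qquad\text{and}\qquad\max_{i<P}|V_i(G_{1:N})-U_i|\le2^{-\ell}.$$

*Proof.* We construct $G_1$ from $U_0,\dots,U_{Q-1}$. The other coordinates are constructed independently from the other blocks of $Q$ variables.

The map $T^\ell$ sends each dyadic interval of length $2^{-\ell}$ affinely onto $[0,1]$. Set $v_{Q-1}=U_{Q-1}$. Going backwards, let $v_i$ be the preimage of $v_{i+1}$ under $T^\ell$ in the dyadic interval containing $U_i$. Since $v_{i+1}$ is independent of $U_i$, induction shows that each $v_i$ is uniform. Also $T^{i\ell}v_0=v_i$ and $|v_i-U_i|\le2^{-\ell}$.

For a standard Gaussian $G$, the variable $JG$ modulo $1$ has density $1+2\sum_{k\ge1}e^{-2\pi^2k^2J^2}\cos(2\pi kx)$. So the law of $2\Lambda(JG)$ is within $e^{-J^2}$ of the uniform law in total variation. A maximal coupling gives a standard Gaussian $G_1$ with $\mathbb P(2\Lambda(JG_1)\ne v_0)\le e^{-J^2}$. Finally, $\mathbb P(|G_1|>J)\le e^{-J^2/2}$. A union bound over the coordinates concludes the proof. □

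**Proposition 10.** *Let $D\le K^5$ be a power of two. There is a network of complexity $\mathcal O(w)$, and of depth $4\lambda$ plus an absolute constant, that maps $(\alpha,z)$ to $(V_{\alpha D+i}(z))_{0\le i<D}$ for all integers $0\le\alpha<P/D$ and all $z\in[-J,J]^N$.*

*Proof.* On $[-J,J]$, the function $x\mapsto2\Lambda(Jx)$ needs one layer and complexity $\mathcal O(J^2)$.

Suppose first that $D\le Q$. Write $\alpha=\nu Q/D+\beta$ with integers $0\le\nu<N$ and $0\le\beta<Q/D$. On the admissible integers, $\alpha\mapsto\nu$ agrees with a piecewise affine function with $\mathcal O(N)$ pieces. This gives $\nu$ and $\beta$. Select $z_{\nu+1}$ by (4) and compute $u=2\Lambda(Jz_{\nu+1})$.

Next, compute the iterates of $u$ by Lemma 5(1), and select $v=T^{\beta D\ell}u$ among the $Q/D\le\lambda b+1$ candidates. A second use of Lemma 5(1) gives the required values $T^{i\ell}v$, $i<D$. The complexity is $\mathcal O(N+J^2+\lambda2^b)=\mathcal O(w)$.

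Suppose now that $D>Q$. The page consists of all the values attached to $d=D/Q$ consecutive coordinates of $z$. Each of these coordinates is selected among $N/d$ candidates, at total cost $\mathcal O(N)$. To each we apply $x\mapsto2\Lambda(Jx)$ and then Lemma 5(1), at total cost $\mathcal O(DJ^2+D\lambda2^b)$. In this case $\lambda<2Q\ell\le D\ell$, so
$$D\lambda2^b\le D\sqrt{\lambda w}\le\sqrt{D^3\ell\,w}.$$
By (3) and (10), both $D^3\ell$ and $DJ^2$ are $\mathcal O(\sqrt n)=\mathcal O(w)$. The complexity is again $\mathcal O(w)$. □

#### 3.1.5 Error control

Let $\Omega_2$ be the intersection of $\Omega_1$, the event of Lemma 9, and the events of Proposition 8 for all the $\mathcal O(n)$ groups. Then $\mathbb P(\Omega_2^c)\le Cn^{-\kappa-1}$. We work on $\Omega_2$, and we omit the input $G_{1:N}$ from the notation.

**One patch.** For each band $a$, define a network $\widetilde X_a(p,x)$ in three stages.

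1. Read the page of patch $(a,p)$ by Proposition 10.
2. Decode its coefficients, by Proposition 8 if $a=0$ and by Lemma 7 otherwise.
3. Evaluate (5) by Lemma 5(3), on the interval $[-\frac32,\frac52]$.

Lemma 5(3) applies because the decoded coefficients lie in $[-\rho,\rho]$, while the functions in (5) and their second derivatives are $\mathcal O(K^6)$. Decoding changes the value of the patch by at most (8) if $a=0$. Otherwise it changes it by at most $K^5\cdot K^7\cdot2K^{-14}n^{-H}$. Therefore
$$|\widetilde X_a(p,x)-X_{a,p}(x)|\le Cn^{-H}\quad\text{for all retained }(a,p)\text{ and all }x\in[-\tfrac32,\tfrac52].\tag{11}$$

The same three stages give a network $\widetilde X_{\rm low}$ with $\|\widetilde X_{\rm low}-X_{\rm low}\|_\infty\le Cn^{-H}$. Indeed, on $[0,1]$ the functions $e_{j,k}$ and $e_{j,k}''$ are $\mathcal O(K^6)$ for $0\le j<j_*$, and $\mathcal O(2^{j(1-H)})$ for $j<0$.

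**Finding the patch.** The index of the relevant patch is a discontinuous function of $t$, which no network can compute everywhere. We arrange that the network may fail only where the target is zero. For $r\in\{0,\dots,7\}$, put
$$Z_{a,r}(t)=\sum_{p\equiv r\ (\mathrm{mod}\ 8)}X_{a,p}(2^{J_a}t-p),\qquad y=\frac{2^{J_a}t-r-1/2}{8}.$$
The term with $p=8v+r$ is evaluated at $\frac12+8(y-v)$, so it vanishes unless $|y-v|<3/16$. Using Lemma 5(2), compute
$$\hat p=8\big(y+\tfrac14-\Lambda(y+\tfrac14)\big)+r,\qquad\theta=n\,\sigma\big(4-16\Lambda(y)\big),$$
and define
$$\widetilde Z_{a,r}(t)=\operatorname{clip}\big(\widetilde X_a(\hat p,\,2^{J_a}t-\hat p),\ \theta\big).$$

If $\Lambda(y)\ge1/4$, then $\theta=0$ and $\widetilde Z_{a,r}(t)=Z_{a,r}(t)=0$.

If $\Lambda(y)<1/4$, let $v$ be the integer nearest to $y$. Then $\Lambda(y+\frac14)=y+\frac14-v$, so $\hat p=8v+r$. The point $x=2^{J_a}t-\hat p$ lies in $[-\frac32,\frac52]$. Since $t\in[0,1]$, the patch $(a,\hat p)$ is retained, and $Z_{a,r}(t)=X_{a,\hat p}(x)$. This value lies in $[-\theta,\theta]$: it is zero if $\Lambda(y)\ge3/16$, and otherwise its modulus is at most $CK^3\rho\le n\le\theta$. So clipping does not increase the error in (11).

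In both cases $|\widetilde Z_{a,r}(t)-Z_{a,r}(t)|\le Cn^{-H}$. Finally, set
$$F(t,G_{1:N})=\operatorname{clip}\Big(\widetilde X_{\rm low}(t)+\sum_{a<A}\sum_{r=0}^7\big(\widetilde Z_{a,r}(t)-\widetilde Z_{a,r}(0)\big),\ M_*\Big).$$
Recall that $A\le1/(2\epsilon)$ and $X_a=\sum_rZ_{a,r}$. Lemma 6 then gives $\|B^H-F(\cdot,G_{1:N})\|_\infty\le Cn^{-H}$ on $\Omega_2\cap\{\|B^H\|_\infty\le M_*\}$. Since $\|B^H\|_\infty$ has finite moments of all orders and $n\asymp M_*$, this is the error bound of Proposition 4.

#### 3.1.6 Architecture

The network $F$ consists of $16A+1=\mathcal O(1)$ parallel branches, followed by a sum and a clipping. Each branch contains one network from Proposition 10. By Lemmas 5 and 7, Proposition 8 and (3), the rest of the branch has bounded depth and complexity $\mathcal O(\sqrt n)$. By (10), the total complexity is $\mathcal O(w)$.

The depth is at most $4\lambda+L_1$. The constant $L_1$ is absolute, because $H$ and $\kappa$ affect only the widths and the number of branches. This proves Proposition 4. □

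*Proof of Theorem 1.* Take $L_0=L_1+4$ and $\kappa=\lceil4q\rceil$. If $M$ is below a constant depending on $H$ and $q$, the network $F=0$ works with a large $C$. So assume that $M$ is large. Since $M\le2W^2$, we then have $W':=\lfloor W/C_1\rfloor\ge4$.

Let $N'$ be the largest power of two not exceeding $\min(N,W')$, and put
$$\lambda=\min\Big\{\Big\lfloor\frac{L-L_1}4\Big\rfloor,\Big\lfloor\frac{W'}4\Big\rfloor\Big\}\ge1,\qquad b=\Big\lfloor\log_4\frac{W'}\lambda\Big\rfloor\ge1.$$
Since $N,L\le W$, we have $N'\asymp N$, $\lambda\asymp L$ and $b\asymp\log_2(2W/L)$. Thus $M_*=N'\lambda b\asymp M$. Also $\max(N',\lambda4^b)\le W'$.

Proposition 4, applied to the first $N'$ latent coordinates, gives $F\in\mathcal G(N,L,W)$ with
$$\mathbb P(\Delta>CM^{-H})\le CM^{-\kappa-1}\le M^{-q}.$$
We always have $\Delta\le M_*+\|B^H\|_\infty$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $CM^{q-(\kappa+1)/2}\le CM^{-q}$ to $\mathbb E\,\Delta^q$. The moment bound follows. □

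### 3.2 Optimality of the architecture

We show that the second differences of a generated path can follow only few sign patterns, and that those of $B^H$ are unlikely to follow any of them.

#### 3.2.1 Counting sign patterns

Counting regions layer by layer is standard [5, 4]. Applied to all time points at once, it gives $\log W$ where we need $\log(2W/L)$. We avoid this loss by showing that each pattern is determined by only $N$ time points, in the spirit of sample compression [8].

**Proposition 11.** *Let $m\ge N$ and $\gamma>0$. Let $f_1,\dots,f_m:\mathbb R^N\to\mathbb R$ be networks with $L$ hidden layers, each with at most $w_l$ neurons in layer $l$, where $w_l\ge1$. There is a set $\mathcal S\subset\{-1,1\}^m$ with*
$$|\mathcal S|\le\binom mN(4e)^N\prod_{l=1}^L(2ew_l)^N\tag{12}$$
*such that, for every $z\in\mathbb R^N$, some $s\in\mathcal S$ satisfies $s_if_i(z)>-\gamma$ for all $i$.*

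*Proof.* The *tests* of $f_i$ are the arguments of its ReLU units, together with the two functions $f_i\pm\gamma$. We regard the last two as a layer $L+1$, with $w_{L+1}=2$. For $I\subset\{1,\dots,m\}$, let the *$I$-cell* $\mathcal C_I(z)$ be the set of points at which every test of every $f_i$, $i\in I$, has the same sign in $\{-,0,+\}$ as at $z$.

*Structure of a cell.* Freeze each ReLU in the state it has at $z$. Every test $g$ then becomes an affine function $g^z$ on $\mathbb R^N$. By induction on the layers, $\mathcal C_I(z)$ is the set on which each $g^z$ has the sign of $g(z)$. It is therefore a nonempty, relatively open subset of the affine space
$$\mathcal A_I(z)=\{z':\ g^z(z')=0\text{ for all tests }g\text{ of the }f_i,\ i\in I,\text{ with }g(z)=0\}.$$
In particular, $\mathcal A_I(z)$ is the affine hull of the cell. A consistent affine system in $\mathbb R^N$ is equivalent to a subsystem of at most $N$ equations. So for each $z$ there is a set $I$ with $|I|=N$ and $\mathcal A_I(z)=\mathcal A_{\{1,\dots,m\}}(z)$.

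*Number of cells.* Let $a(k,N)$ be the largest possible number of sign vectors of $k$ affine functions on $\mathbb R^N$. A new hyperplane splits only the cells that it meets, each into at most three parts. Hence $a(k,N)\le a(k-1,N)+2a(k-1,N-1)$, which gives
$$a(k,N)\le\sum_{i\le N}2^i\binom ki\le(2ek/N)^N\qquad(k\ge N).$$
Let $|I|=N$. Once the signs in the earlier layers are fixed, the at most $Nw_l$ tests of layer $l$ are affine. So there are at most $\prod_{l\le L+1}(2ew_l)^N$ $I$-cells.

For each $I$ with $|I|=N$ and each $I$-cell, take the point $z^*$ of its affine hull that is closest to the origin. Record the vector $s$ with $s_i=1$ if $f_i(z^*)\ge0$ and $s_i=-1$ otherwise, for $1\le i\le m$. The set $\mathcal S$ of recorded vectors satisfies (12).

*Covering property.* Given $z$, consider the closed nonempty set
$$E=\{z':\ f_i(z')\ge\gamma\text{ whenever }f_i(z)\ge\gamma,\quad f_i(z')\le-\gamma\text{ whenever }f_i(z)\le-\gamma\}.$$
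Let $z^*$ be a point of $E$ of least Euclidean norm. The cell $\mathcal C_{\{1,\dots,m\}}(z^*)$ is contained in $E$ and is open in its affine hull. So $z^*$ is a local minimizer of the norm on that hull, and hence the unique global one.

That hull is also the hull of an $I$-cell with $|I|=N$. Therefore the sign vector $s$ of $z^*$ belongs to $\mathcal S$. Since $z^*\in E$, we have $s_if_i(z)>0$ whenever $|f_i(z)|\ge\gamma$. For the other indices the required inequality is immediate. □

#### 3.2.2 Proof of Theorem 2

Let $m=\lceil C_0M\rceil$, where $C_0\ge1$ will depend only on $H$. Note that $N\le M\le m$. For a function $g$ on $[0,1]$ and $1\le i\le m$, put
$$\partial_ig=\alpha_m\Big(g\big(\tfrac{i-1}m\big)-2g\big(\tfrac{2i-1}{2m}\big)+g\big(\tfrac im\big)\Big),\qquad\alpha_m=\frac{(2m)^H}{\sqrt{4-4^H}}.$$
The variables $Y_i=\partial_iB^H$ are standard Gaussian. Up to a factor depending only on $H$, the covariance of $Y_i$ and $Y_{i'}$ is the fourth central difference of $|x|^{2H}$ at $x=2(i-i')$. It is thus $\mathcal O((1+|i-i'|)^{2H-4})$, which is summable. So the covariance matrix of $Y$ has operator norm at most a constant $v_H$, independent of $m$.

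Consequently, $\sum_i|Y_i|$ and each $\sum_is_iY_i$, with $s\in\{-1,1\}^m$, are $\sqrt{v_Hm}$-Lipschitz functions of a standard Gaussian vector. Since $\mathbb E|Y_i|=\sqrt{2/\pi}>3/4$, the Gaussian concentration inequality gives
$$\mathbb P\Big(\sum_i|Y_i|\le\frac m2\Big)\le e^{-m/(32v_H)},\qquad\mathbb P\Big(\sum_is_iY_i\ge\frac m4\Big)\le e^{-m/(32v_H)}.\tag{13}$$

Let $F$ have $u_l$ neurons in layer $l$. Apply Proposition 11 to $f_i(z)=\partial_iF(\cdot,z)$, with $\gamma=1/16$ and $w_l=3\max(u_l,1)$. Since $\sum_lw_l\le6W$, the inequality of arithmetic and geometric means gives $\prod_l(2ew_l)\le(12eW/L)^L$. Also $\binom mN\le(em/N)^N\le(em/M)^M$. Hence
$$\log|\mathcal S|\le M\big(\log(em/M)+6\big).\tag{14}$$

Suppose that $\|B^H-F(\cdot,z)\|_\infty\le\gamma/(4\alpha_m)$ for some $z$. Then $|Y_i-f_i(z)|\le\gamma$ for all $i$. So some $s\in\mathcal S$ satisfies $s_iY_i>-2\gamma$ for all $i$. This implies $s_iY_i\ge|Y_i|-4\gamma$, and therefore
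$$\sum_is_iY_i\ge\sum_i|Y_i|-\frac m4.$$
By (13), the probability of this event is at most $(1+|\mathcal S|)e^{-m/(32v_H)}$. By (14), this is at most $e^{-M}$ when $C_0$ is large enough. Finally, choose $c=c(H)>0$ so that $cM^{-H}<\gamma/(4\alpha_m)$. □

**Remark 1.** If $L=1$, each path $F(\cdot,z)$ has at most $W$ knots. Taking $m=2W$ above, at least half of the $f_i(z)$ then vanish. An error of at most $\gamma/(4\alpha_m)$ forces $|Y_i|\le\gamma$ for at least half of the indices. By Markov's inequality, this has probability at most $2\gamma=1/8$. The error of a network with one hidden layer is therefore at least of order $W^{-H}$, whereas (1) with $N=W$ would give $(W\log W)^{-H}$.

## A Complements

### A.1 Proof of Lemma 5

1. Given $v\in[0,1]$, form the $2^b$ neurons $\sigma(v-k2^{-b})$, $0\le k<2^b$. For $1\le r\le b$, the value $T^rv$ is a linear combination of $2^r$ of them, and it is nonnegative. A second layer therefore produces $Tv,\dots,T^bv$ with $\mathcal O(2^b)$ parameters in all. Repeat this $\lambda$ times, each time starting from the last iterate.

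2. We have $2\Lambda(y)=T^{J+2}((y+n)/(2n))$. Use the first part with $\lambda=2$ and $b=\lceil J/2\rceil+1$.

3. Put $S=K^7$. Interpolate each $g_i$ linearly on $m$ equal subintervals. The interpolant is bounded by $S$ and has error at most $2S/m^2$. Interpolate the square function on $m$ equal subintervals of $[-S,S]$, with error at most $S^2/m^2$. By the identity
$$uy=\Big(\frac{u+y}2\Big)^2-\Big(\frac{u-y}2\Big)^2,$$
each product $g_i(x)y_i$ is then computed within $4S^2/m^2$, with bounded depth and complexity $\mathcal O(m)$. Take $m=\lceil2S^{3/2}n^{H/2}\rceil$. The total error is at most $n^{-H}$. The total complexity is $\mathcal O(S^3n^{H/2})$, which is $\mathcal O(\sqrt n)$ by (3). □

### A.2 Proof of Lemma 6

A union bound gives
$$\mathbb P(\Omega_1^c)\le\sum_{j,k}(n+|j|+|k|)^{-\kappa-3}\le Cn^{-\kappa-1}.$$
Retained indices satisfy $n+|j|+|k|\le n^3$, so their coefficients are bounded by $\rho$ on $\Omega_1$.

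Work on $\Omega_1$, and let $t\in[0,1]$, $y\ge0$ and $r=\lceil1/\epsilon\rceil$. For $j\ge0$, the inequality $|k|\le2^j+|2^jt-k|$ gives $|\xi_{j,k}|\le C(J+j)(1+|2^jt-k|)$. As $\Psi$ is a Schwartz function,
$$\sum_{k:\,|2^jt-k|\ge y}2^{-jH}|\Psi(2^jt-k)\,\xi_{j,k}|\le C(J+j)\,2^{-jH}(1+y)^{-r}.\tag{15}$$
For $j<0$, we have $|\xi_{j,k}|\le C(J+|j|)(1+|k|)$. The mean value theorem and the decay of $\Psi'$ give
$$\sum_{|k|\ge y}|e_{j,k}(t)\,\xi_{j,k}|\le C(J+|j|)\,2^{j(1-H)}(1+y)^{-r}.\tag{16}$$
In particular, (2) converges absolutely and may be rearranged. We bound the discarded terms by (16), and by (15) at the times $t$ and $0$.

- The levels $j\ge J+h$ contribute at most $CJK^{-H}n^{-H}$.
- The levels $j<-K$ contribute at most $C(J+K)2^{-K(1-H)}$.
- The terms with $-K\le j<j_*$ and $|k|>2K^3$ contribute at most $CJK^{-r}$. Here we use $|2^jt-k|\ge K^3$ for $0\le j<j_*$.
- Replacing $\Psi$ by $\Psi_K$ in the bands affects only arguments of modulus at least $K/2$. It contributes at most $CJK^{-r}$.

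Since $K\ge n^\epsilon$ and $H<1$, each of these bounds is $\mathcal O(n^{-H})$. □

### A.3 Proof of Lemma 7

Let $m=\lceil K^8n^{H/2}\rceil$, $\delta=2\rho/m$ and $x_i=-\rho+i\delta$ for $0\le i\le m$. Let $\Gamma_1$ interpolate the points $(\Phi(x_i),x_i)$ linearly, and extend it by constants on both sides.

For $x\in[x_i,x_{i+1}]$, the mean value theorem gives points $y,y'$ in the same interval with
$$\Gamma_1(\Phi(x))-x_i=(x-x_i)\,\Phi'(y)/\Phi'(y').$$
The ratio lies in $[e^{-\rho\delta},e^{\rho\delta}]$, and $\rho\delta\le1$. Hence
$$|\Gamma_1(\Phi(x))-x|\le2\rho\delta^2\le8\rho^3K^{-16}n^{-H}\le K^{-14}n^{-H}.$$
The Lipschitz constant of $\Gamma_1$ is at most $1/\Phi'(\rho)=\sqrt{2\pi}\,n^{3\kappa+9}$. Moving its argument by at most $2^{-\ell}=n^{-3\kappa-12}$ therefore changes its value by at most $\sqrt{2\pi}\,n^{-3}\le K^{-14}n^{-H}$. □
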